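\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\Sph}{\mathrm{S}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\tD}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eb}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\Rm}{Rm}

\title{A Beltrami Theorem for the Equivariant Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Equivariant Filter (EqF), like any extended Kalman filter on a manifold, depends on a choice of affine connection and of output linearisation.
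This paper determines which choices exclude a \emph{false lock}, a periodic solution other than the true trajectory, for every tuning.
For noise-free driftless systems of dimension at least two with full-rank output, we prove a dichotomy.
Either the connection, the dynamics and the output approximation are all linear in common homogeneous coordinates, and the normalised error decreases for all gains in a fixed neighbourhood of the true state; or suitable gains, depending on time and on the estimate, produce exponentially stable false locks arbitrarily near the truth.
The first case can occur for a Levi-Civita connection only if the curvature is constant, and on a closed manifold with finite fundamental group only if the manifold is covered by a sphere.
For attitude estimation from persistently exciting directions with scalar weights, the EqF$^\star$ with the torsion-free connection converges almost globally for all uniformly positive and bounded gains.
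This fails for the standard output matrix and for every other Cartan connection.
\end{abstract}

\section{Introduction}

The extended Kalman filter converges locally under observability and boundedness assumptions, as shown by Krener \cite{krener}.
Barrau and Bonnabel \cite{barrau} obtained a convergence radius uniform in time for the invariant extended Kalman filter, using the exact linearity of the error propagation of group affine systems.
In both results the radius depends on the gain matrices.
The linear Kalman filter has no such restriction: its normalised error decreases however it is tuned.

Van Goor, Hamel and Mahony \cite{eqf} extended invariant filtering to homogeneous spaces with the Equivariant Filter (EqF).
They also introduced a measurement-dependent output matrix with third-order error, giving the EqF$^\star$.
They observed that the Riccati equation involves a choice of affine connection (see also \cite{arcar}), and left open what the curvature and torsion of this connection mean for the filter.
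Connection terms also occur in minimum-energy filters \cite{zamani,saccon}.
Ge \emph{et al.} \cite{ge22} adopted the torsion-free connection in the belief that this property is essential, and later derived corrections for general connections from approximations of concentrated Gaussian distributions \cite{ge25}.
These works assess the choice by approximation order and by simulation.

Several earlier results give sufficient conditions related to ours.
Song and Speyer \cite{song} used output matrices that reproduce the residual exactly to obtain globally convergent filters on Euclidean space.
Safonov and Athans \cite{safonov} studied the gain margins of Kalman-type estimators.
The closest necessary condition known to us is due to Sanfelice and Praly \cite{praly}, who linked infinite gain margin of an observer with a fixed Riemannian metric to geodesic convexity of the output level sets.
For attitude, almost global convergence is known for constant-gain observers \cite{mahony}, and global designs are available through linear embeddings of higher dimension \cite{global,liu}.

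In this paper, we give a necessary and sufficient condition for a Kalman-type filter to have no false lock in a given region for any gains (Theorem \ref{thm:criterion}).
It applies to any connection and any periodic motion in dimension at least two, wherever the output matrix has full column rank.
From it we derive a classification (Theorem \ref{thm:main}) that covers all driftless systems with full-rank output.
A gain-independent neighbourhood free of false locks exists exactly when the connection, the dynamics and the output approximation are linear in common homogeneous coordinates.
Thus the exact error propagation of \cite{barrau} and, up to a scalar factor, the exact residual of \cite{song} are necessary, together with a rigid condition on the geometry.
This condition excludes every Cartan connection on $\SE(3)$ and every connection whatsoever on $\SO(4)$ or $\Sph^2\times\Sph^2$.

On $\SO(3)$ only the torsion-free Cartan connection remains.
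We prove that with this connection the EqF$^\star$ converges almost globally, for persistently exciting directions with scalar weights, and that neither ingredient can be dropped (Theorem \ref{thm:attitude}).
For the bearing example of \cite{eqf}, the largest error angle below which no tuning gives a false lock is $\arccos(1/3)$ for the EqF$^\star$ and zero for the EqF.
All results concern noise-free signals in continuous time.

The bearing example is introduced in \S\ref{sec:example}, and geometric preliminaries are given in \S\ref{sec:prelim}.
The problem is stated in \S\ref{sec:problem}.
The criterion is proved in \S\ref{sec:criterion} and the classification in \S\ref{sec:geometry}.
Attitude estimation is treated in \S\ref{sec:attitude}, with counterexamples in Appendix \ref{sec:counter}.
We return to the bearing example in \S\ref{sec:revisited} and conclude in \S\ref{sec:conclusion}.

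\section{Motivating Example: Single Bearing Estimation}
\label{sec:example}

Consider $\dot\xi=-\Omega^\times\xi$ on $\Sph^2$ with output $y=\xi\in\R^3$, where $\Omega^\times v=\Omega\times v$.
Let $z\in\Sph^2$ be the estimate and $r=\xi-z$ the residual.
On a tangent vector $v\perp z$, the two output matrices of \cite{eqf} are
\begin{equation}\label{eq:sphereC}
Cv=v,\qquad C^\star v=\tfrac12(vz^\top-zv^\top)(\xi+z).
\end{equation}
The correction is $\Sigma C^\top N^{-1}r$, where $\Sigma$ is the Riccati state and $N$ is the output gain.

If $z\ne\xi$ then $r^\top z<0$, so some $N>0$ has $N^{-1}r=-z$.
The correction of the standard EqF then vanishes, however small the error.
This cannot happen for the EqF$^\star$ unless $z=-\xi$, because $r$ lies in the range of $C^\star$.
Its estimate might still circulate forever at a distance from the truth.
We will see that it can, but only if the error angle reaches about $70.5^\circ$.

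\section{Preliminaries}
\label{sec:prelim}

Throughout, $\cM$ is a connected manifold of dimension $m\ge2$, and objects are smooth unless stated otherwise.
Dual maps are written as transposes, and $|v|_W^2:=v^\top Wv$.
An affine connection $\nabla$ has torsion $\Tor$ and curvature $\Rm$, and $\nabla_t$ is the covariant derivative along a curve.
The \emph{Cartan connections} of a Lie group are given on left-invariant fields by $\nabla_UV=\nu[U,V]$, $\nu\in\R$.
They satisfy
\begin{equation}\label{eq:cartan}
\Tor(U,V)=(2\nu-1)[U,V],\qquad \Rm(U,V)W=(\nu^2-\nu)[[U,V],W].
\end{equation}

We call $\nabla$ \emph{projectively linear} if every point has a chart, a function $\varphi$ and a one-form $\tau$ such that
\begin{equation}\label{eq:PL}
\nabla_vw=\tD_vw+\td\varphi(v)\,w+\tau(w)\,v,
\end{equation}
where $\tD$ is the coordinate derivative.
The geodesics are then straight lines up to parametrisation.
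Beltrami's theorem \cite{matveev} states that a connected Riemannian manifold covered by charts with straight geodesics has constant sectional curvature.
Conversely, a metric of constant curvature $k$ satisfies \eqref{eq:PL} in central projection coordinates, with $e^{\varphi}=(1+k|z|^2)^{-1/2}$ and $\tau=\td\varphi$.

A vector field $\eps$ is \emph{concircular} if $\nabla_v\eps=-\lambda v$ for all $v$ and some function $\lambda$.
The next result uses the standard prolongation method of projective geometry \cite{beg}.
We include a proof because torsion is allowed.

\begin{proposition}\label{prop:conc}
A concircular field on a punctured ball extends smoothly to the centre.
The connection is projectively linear if and only if, near every $\xi\in\cM$, there is a concircular field $\eps_\xi$ with $\eps_\xi(\xi)=0$ and $\lambda(\xi)=1$.
This field is unique on connected neighbourhoods, and in a chart satisfying \eqref{eq:PL} it is
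\begin{equation}\label{eq:eps}
\eps_\xi(z)=e^{\varphi(\xi)-\varphi(z)}(\xi-z).
\end{equation}
\end{proposition}

\begin{proof}
A concircular field satisfies
\begin{equation}\label{eq:ricci}
\Rm(v,x)\eps=-\td\lambda(v)x+\td\lambda(x)v-\lambda\Tor(v,x).
\end{equation}
Taking the trace in $x$ and dividing by $m-1$ gives $\td\lambda(v)+a(v,\eps)+\lambda b(v)=0$, where the tensors $a,b$ depend only on $\nabla$.
Hence the concircular pairs $(\eps,\lambda)$ are the parallel sections of $T\cM\oplus\R$ for the connection
\[
\tilde\nabla_v(w,\lambda):=\big(\nabla_vw+\lambda v,\ \td\lambda(v)+a(v,w)+\lambda b(v)\big).
\]
This proves uniqueness.
Points of a punctured ball can be joined within it by paths of length comparable to their distance.
By Gronwall's inequality a parallel section is therefore bounded, and then Lipschitz, near the centre.
It extends continuously, and its differential equation makes the extension smooth.

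If \eqref{eq:PL} holds, then \eqref{eq:eps} is concircular with $\lambda=e^{\varphi(\xi)-\varphi(z)}(1-\tau(\xi-z))$.
Conversely, let $s_\xi$ be the parallel section given by $\eps_\xi$, and let $o$ be the section $(0,1)$.
The curvature $\tilde R$ of $\tilde\nabla$ annihilates $s_\xi$ near $\xi$, so it annihilates $o$ at every point.
Differentiate $\tilde R(o-s_\xi)=0$ at $\xi$, where $o-s_\xi$ vanishes.
This shows that $\tilde R$ also annihilates $\tilde\nabla_vo=(v,b(v))$ for every $v$.
Thus $\tilde R=0$.

In a local parallel trivialisation, $o$ is a map $X$ into $\R^{m+1}$, and $(w,\lambda)$ corresponds to $\td X(w)+(\lambda-b(w))X$.
Hence $X$ and the range of $\td X$ span $\R^{m+1}$.
After a linear change of basis, locally $X=e^\varphi(1,z)$ with $z$ a chart.
For constant $w\in\R^m$, the parallel section corresponding to $(0,w)\in\R^{m+1}$ has tangent component $e^{-\varphi}w$.
So $e^{-\varphi}w$ is concircular with $\lambda$ linear in $w$, which is \eqref{eq:PL}.
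\end{proof}

\section{Problem Description}
\label{sec:problem}

\subsection{The Filter in Intrinsic Form}

Consider a system $\dot\xi=f_u(\xi)$, $y=h(\xi)$ on $\cM$, and write $f=f_{u(t)}$.
A \emph{filter} consists of a connection $\nabla$, a residual $r(z,\xi)\in\R^n$ and an output matrix $C(z,\xi):T_z\cM\to\R^n$, with
\begin{equation}\label{eq:consistent}
r(\xi,\xi)=0,\qquad \tD_z|_\xi\, r(z,\xi)=-C(\xi,\xi).
\end{equation}
In practice $r$ and $C$ depend on $\xi$ only through $y$.
The \emph{gains} are positive-definite fields $M(t,z)$ and $N(t,z)$.
The estimate $z$ and the covariance $\Sigma>0$ on $T_z\cM$ obey
\begin{align}
\dot z&=f(z)+\Delta,\qquad \Delta=\Sigma C^\top N^{-1}r,\label{eq:z}\\
\nabla_t\Sigma&=A\Sigma+\Sigma A^\top+M-\Sigma C^\top N^{-1}C\Sigma,\qquad Av:=\nabla_vf+\Tor(f,v).\label{eq:Sigma}
\end{align}
Since $\nabla_fv-Av=[f,v]$, the matrix $A$ describes the linearised flow of $f$.
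With $P=\Sigma^{-1}$, $Y=N^{-1}$ and $W=C^\top YC$, the equations become
\begin{equation}\label{eq:info}
P\Delta=C^\top Yr,\qquad \nabla_tP+PA+A^\top P=W-PMP.
\end{equation}

The EqF has this form on a reductive homogeneous space.
In the notation of \cite{eqf}, suppose that the complement $\mathfrak m$ is invariant under the stabiliser of the origin $\xi^\circ$ and that the correction lies in $\mathfrak m$.
Transfer the filter matrices to $z=\phi(\hat X,\xi^\circ)$ by the frame $\tD\phi_{\hat X}\tD\vartheta^{-1}$.
The lift and the matrix $A_t^\circ$ together carry the covariance along the linearised flow of $f$.
The correction moves the frame by parallel transport for the canonical connection \cite{nomizu}.
This gives \eqref{eq:z}--\eqref{eq:Sigma} with $r=y-h(z)$.
The standard output matrix becomes $\tD h(z)$.
The equivariant one becomes $C^\star v=\frac12(\tD\rho_y+\tD\rho_{h(z)})U$, where $U\in\mathrm{Ad}_{\hat X^{-1}}\mathfrak m$ generates $v$.

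The canonical connection is the Levi-Civita connection on a Riemannian symmetric space, and the Cartan connection $\nu=1$ on a group acting on itself by right translation.
The curvature modification of \cite{arcar} replaces it by another connection.

\subsection{False Locks}

A \emph{periodic motion} is a solution $(\xi(t),u(t))$ of the system with some period $T>0$; rest states are included.
Once a motion is fixed, ``periodic'' means having a multiple of $T$ as a period, and $\oint$ is the integral over that period.

A \emph{false lock} is a choice of periodic gains together with a periodic solution $(z,\Sigma)$ of \eqref{eq:z}--\eqref{eq:Sigma} with $z\not\equiv\xi$.
By uniqueness of solutions, $z(t)\ne\xi(t)$ for all $t$.
The lock is \emph{stable} if this solution is exponentially stable.
In that case the filter fails on an open set of initial conditions while its covariance remains bounded.

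A filter is \emph{lock-free} if there is a neighbourhood $\cN$ of the diagonal in $\cM\times\cM$ such that no periodic motion has a false lock with $(z(t),\xi(t))\in\cN$ for all $t$.
The neighbourhood must serve for all gains at once.

\section{A Criterion for False Lock}
\label{sec:criterion}

Fix a $T$-periodic motion, so that $f$, $r$ and $C$ are functions of $(t,z)$.
Let $\cU\subset\R\times\cM$ be open and $T$-periodic, with non-empty connected time slices.
Assume that $C$ is injective and $r\ne0$ on $\cU$.
A curve lies in $\cU$ if its graph does.
Every sufficiently short arc in $\cU$ is part of a $T$-periodic curve in $\cU$, obtained by joining locally constant curves with fast paths near single slices.

\begin{theorem}\label{thm:criterion}
The following are equivalent.
\begin{enumerate}
\item[(i)] There is no false lock in $\cU$.
\item[(ii)] There is no stable false lock in $\cU$.
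\item[(iii)] There are a $T$-periodic vector field $\eps(t,z)$ and $T$-periodic functions $\kappa>0$, $\lambda$, $\mu$ on $\cU$ such that
\begin{equation}\label{eq:three}
r=\kappa C\eps,\qquad \nabla_v\eps=-\lambda v,\qquad \partial_t\eps+[f,\eps]=\mu\eps,
\end{equation}
with $\kappa\lambda\ge\frac12$ and $\oint\mu(t,\gamma(t))\,\td t\le0$ for every periodic curve $\gamma$ in $\cU$.
\end{enumerate}
\end{theorem}

Sufficiency of (iii) follows from a Lyapunov identity.
For necessity we treat the gains as controls and determine which periodic curves they can make the filter follow.

\subsection{The Normalised Error}

\begin{lemma}\label{lem:V}
Wherever \eqref{eq:three} holds, for any motion and any gains, $V:=\eps^\top P\eps$ satisfies
\begin{equation}\label{eq:V}
\dot V=2\mu V-(2\kappa\lambda-1)|\eps|_W^2-|P\eps|_M^2 .
\end{equation}
\end{lemma}

\begin{proof}
Along a solution, $\nabla_t\eps=\partial_t\eps+\nabla_f\eps+\nabla_\Delta\eps=\mu\eps+A\eps-\lambda\Delta$ and $P\Delta=\kappa W\eps$.
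Substitute these and \eqref{eq:info} into $\dot V=2\eps^\top P\nabla_t\eps+\eps^\top(\nabla_tP)\eps$.
\end{proof}

\subsection{Realising a Periodic Curve}

At a point of $\cU$, consider a form $P>0$, a vector $\Delta$ and a symmetric form $K$.
Call $(P,\Delta,K)$ \emph{feasible} if some $Y>0$ satisfies
\begin{equation}\label{eq:feasible}
C^\top Yr=P\Delta,\qquad C^\top YC>K.
\end{equation}
The linear map $Y\mapsto C^\top Yr$ on symmetric matrices is onto, since $r\ne0$ and $C$ is injective.
Thus feasibility is an open condition on the point and the triple, and locally $Y$ can be chosen smoothly.
The solutions $Y$ form a convex set, so a partition of unity gives a smooth $T$-periodic choice on the whole feasible set.

\begin{lemma}\label{lem:realise}
Let $(z_*,P_*)$ be a periodic curve with $z_*$ in $\cU$.
If $(P_*,\ \dot z_*-f,\ \nabla_tP_*+P_*A+A^\top P_*)$ is feasible at all times, then this curve is a stable false lock for suitable gains.
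\end{lemma}

\begin{proof}
On a tube around $z_*$, choose a periodic vector field $Z(t,z)$ for which $z_*$ is a solution with exponentially stable linearisation.
Extend $P_*$ by radial parallel transport to a periodic field $\bar P(t,z)$, so that $\nabla_v\bar P=0$ along $z_*$ for all $v$.
Put $\bar K=\partial_t\bar P+\nabla_Z\bar P+\bar PA+A^\top\bar P$.
On a thinner tube $(\bar P,Z-f,\bar K)$ is feasible.
Let $Y(t,z)$ solve \eqref{eq:feasible} and set $M=\bar P^{-1}(C^\top YC-\bar K)\bar P^{-1}>0$.
Extend the gains outside the tube by a cutoff.

For $Q=P-\bar P(t,z)$, equation \eqref{eq:info} gives $\dot z=Z+O(|Q|)$ and
\[
\nabla_tQ=-QA-A^\top Q-(PMP-\bar PM\bar P)-\nabla_{\dot z-Z}\bar P .
\]
So $z=z_*$, $Q=0$ is a solution, and the last term is of second order about it.
The linearisation is block triangular.
One diagonal block is the linearisation of $Z$.
The other is $\nabla_tQ=-QE-E^\top Q$, where $E=A+MP_*$.
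If $\nabla_tv=Ev$, then $v^\top Qv$ is constant, whereas
\[
\tfrac{\td}{\td t}|v|_{P_*}^2=|v|_W^2+|P_*v|_M^2\ge c|v|_{P_*}^2
\]
for some $c>0$.
Hence $Q$ decays exponentially, and both blocks are stable.
\end{proof}

Call a point of $\cU$ \emph{exact} if $r=C\zeta$ for some, necessarily unique and nonzero, vector $\zeta$.
The exact points form a closed subset of $\cU$.

\begin{lemma}\label{lem:algebra}
At a point that is not exact, every triple is feasible.
At an exact point, $(P,\Delta,K)$ is feasible if and only if $\zeta^\top P\Delta>\max\{0,\zeta^\top K\zeta\}$.
\end{lemma}

\begin{proof}
Put $b=P\Delta$.
In the first case $(C\ \ r)$ is injective, so its Gram matrix with respect to $Y$ can be any positive-definite matrix.
Choose $\left(\begin{smallmatrix}sI&b\\b^\top&s\end{smallmatrix}\right)$ with $s$ large.
In the second case $W>0$ is arbitrary and \eqref{eq:feasible} reads $W\zeta=b$, $W>K$.
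Necessity follows by evaluating on $\zeta$.
For sufficiency take $W=bb^\top/(\zeta^\top b)+s\Pi$, where $\Pi\ge0$ has kernel $\R\zeta$ and $s$ is large.
\end{proof}

Call $(P,\Delta)$ \emph{admissible} if $(P,\Delta,0)$ is feasible.
A \emph{loop} is a periodic curve $(z,P)$, with $z$ in $\cU$, along which $(P,\dot z-f)$ is admissible.
In a \emph{broken loop}, $z$ is continuous and piecewise smooth, and $P$ is piecewise smooth and may jump.
A curve $z$ is \emph{transverse} if $\dot z-f\notin\R\zeta$ whenever it is at an exact point.
For piecewise smooth curves, these conditions are also required of all one-sided limits.

\begin{lemma}\label{lem:loops}
(a) Every periodic curve $\gamma$ in $\cU$ is a uniform limit of piecewise smooth transverse periodic curves with uniformly bounded speeds.
A given closed transverse arc of $\gamma$ may be left unchanged.
Every transverse periodic curve carries a broken loop.

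(b) Every broken loop is a limit of loops, with $z$ converging uniformly and $(P,\dot z)$ converging almost everywhere within a compact set.
\end{lemma}

\begin{proof}
(a) Transversality is an open condition, and it excludes at most a line of velocities at each point.
Since $m\ge2$, we can divide the period into finitely many intervals, each with a chart and a constant vector $w$ such that both $\dot\gamma\pm w$ are transverse velocities along it.
On each interval add to $\gamma$ a fine sawtooth with slopes $\pm w$ that vanishes at the ends.
On the given arc take $w=0$.
By Lemma \ref{lem:algebra}, a transverse velocity is admissible for some $P$.
Openness and compactness give a piecewise smooth choice of $P$.

(b) The admissible pairs at a point form a path-connected set, being the image of $(P,Y)\mapsto(P,P^{-1}C^\top Yr)$.
At a break time $t_0$, join the left and right values of $(P,\dot z)$ by an admissible path $p(s)$, $0\le s\le1$.
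In a chart, add $p((t-t_0)/\delta)-p(1)$ to $(P,\dot z)$ on $[t_0,t_0+\delta]$.
This removes the jump and displaces $z$ by $O(\delta)$.
Cancel the displacement by an $O(\delta)$ change of velocity on a fixed interval shortly afterwards.
For small $\delta$ the result is admissible by openness, and it remains so after smoothing.
\end{proof}

\subsection{Proof of Theorem \ref{thm:criterion}}

Under (iii), Lemma \ref{lem:V} gives $\frac{\td}{\td t}\log V<2\mu$, which is impossible on a periodic solution.
Thus (iii) implies (i), and (i) clearly implies (ii).
Assume (ii).

\emph{Step 1: every point is exact.}
Otherwise Lemma \ref{lem:loops} gives a loop $(z,P)$ whose points are not exact during some open time interval $I$.
Choose $Y(t)>0$ along it with $C^\top Yr=P\Delta$, and put $K=\nabla_tP+PA+A^\top P$.
Multiplying $P$ and $Y$ by $e^{\sigma(t)}$ replaces $K$ by $e^\sigma(K+\dot\sigma P)$.
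The new triple is feasible wherever $\dot\sigma$ is sufficiently negative, and a periodic $\sigma$ can have this property outside the translates of $I$.
On $I$ every triple is feasible.
Lemma \ref{lem:realise} then contradicts (ii).

\emph{Step 2: an integral inequality.}
Now $\zeta$ is a smooth nowhere vanishing field on $\cU$.
Define
\[
Lv:=v+2\nabla_v\zeta,\qquad B:=2(\partial_t\zeta+[f,\zeta]).
\]
Along a loop put $V_0=\zeta^\top P\zeta$ and $\eta=P\zeta/V_0$, so that $\eta(\zeta)=1$ and $\eta(\Delta)>0$.
Differentiating $V_0$ gives $\zeta^\top K\zeta=\dot V_0-V_0\,\eta(2\nabla_\Delta\zeta+B)$.
By Lemma \ref{lem:algebra}, feasibility is therefore equivalent to
\[
\tfrac{\td}{\td t}\log V_0<\eta(L\Delta+B).
\]
Rescaling $P$ leaves $\eta$ unchanged and makes $V_0$ any positive periodic function.
If the right side had positive mean, we could satisfy this inequality and apply Lemma \ref{lem:realise}.
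Hence
\begin{equation}\label{eq:star}
\oint\eta(L\Delta+B)\,\td t\le0 .
\end{equation}
By Lemma \ref{lem:loops}(b), this holds for broken loops as well.
Every piecewise smooth periodic $\eta$ with $\eta(\zeta)=1$ and $\eta(\Delta)>0$ occurs: take $P=\eta\eta^\top+\Pi$, with $\Pi$ as in Lemma \ref{lem:algebra}.

\emph{Step 3: pointwise consequences.}
At a point of $\cU$, take a covector $\theta$ and a vector $v$ with $\theta(\zeta)=0$ and $\theta(v)>0$.
By Lemma \ref{lem:loops}(a), a broken loop passes through this point with $\Delta=v$.
Extend $\theta$ along a short arc, keeping $\theta(\zeta)=0$ and $\theta(\Delta)>0$, and add $s\theta$ to $\eta$ on that arc.
If $\theta(Lv+B)>0$, then letting $s\to\infty$ contradicts \eqref{eq:star}.
Thus $\theta(Lv+B)\le0$.

Letting $v\to0$, for both $\theta$ and $-\theta$, gives $\theta(B)=0$.
So $B=2b\zeta$ for a function $b$.
Next, $\theta\circ L$ is nonpositive on the half-space $\theta>0$, so $\theta\circ L=-c\,\theta$ with $c\ge0$.
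Every nonzero covector annihilating $\zeta$ is thus an eigenvector of $L^\top$, and $c$ is independent of $\theta$.
Consequently
\[
\nabla_v\zeta=-\ell v+\beta(v)\zeta,\qquad \ell=\tfrac12(1+c)\ge\tfrac12,
\]
for a one-form $\beta$.
The coefficients $b,\ell,\beta$ are uniquely determined, smooth and $T$-periodic.

\emph{Step 4: integration.}
The integrand of \eqref{eq:star} is now $-c\,\eta(\Delta)+2\beta(\Delta)+2b$.
On a transverse curve we may take $\eta(\Delta)$ to be an arbitrarily small positive constant.
Therefore
\begin{equation}\label{eq:line}
\oint\big(\beta(\dot z)+b-\beta(f)\big)\,\td t\le0
\end{equation}
on transverse periodic curves.
The integrand is affine in $\dot z$, so by Lemma \ref{lem:loops}(a) the inequality holds for all periodic curves in $\cU$.

Take a closed path in a time slice, and a periodic curve that pauses at a point of it.
Insert $k\in\mathbb Z$ turns of the path during an interval whose length tends to zero.
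In the limit, the left side of \eqref{eq:line} changes by $k$ times the integral of $\beta$ over the path.
That integral must therefore vanish.
Hence $\beta=\td\log\kappa$ on each slice.
Normalising $\kappa=1$ along one $T$-periodic curve makes $\kappa$ smooth and $T$-periodic.

The field $\eps=\zeta/\kappa$ satisfies \eqref{eq:three} with $\kappa\lambda=\ell$ and $\mu=b-\beta(f)-\partial_t\log\kappa$.
Finally, $\oint\mu\,\td t$ equals the left side of \eqref{eq:line}, because the total derivative of $\log\kappa$ integrates to zero.
This proves (iii). \qed

\begin{remark}
The gains in Lemma \ref{lem:realise} are tailored to the motion and may be very badly conditioned.
Their dependence on the estimate is used only to make the periodic solution stable.
The theorem is consistent with local convergence for each fixed tuning.
Appendix \ref{sec:counter} shows that stable false locks also occur with constant sensor covariances.
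\end{remark}

\section{Lock-Free Filters}
\label{sec:geometry}

We say the filter has \emph{full rank} if $C(\xi,\xi)$ is injective for all $\xi$.
We say the system is \emph{recurrent} if every pair $(\xi,u_0)$ occurs on some periodic motion.
Every driftless system, meaning that $f_u$ is linear in $u$, is recurrent: take $u(t)=\cos(\omega t)u_0$ with $\omega$ large.

\begin{theorem}\label{thm:main}
A full-rank filter for a recurrent system is lock-free if and only if every point has a chart in which
\begin{enumerate}
\item[(a)] the connection has the form \eqref{eq:PL};
\item[(b)] $r(z,\xi)$ is a scalar multiple of $C(z,\xi)(\xi-z)$;
\item[(c)] the homogeneous coordinates $X=e^{\varphi(\xi)}(1,\xi)\in\R^{m+1}$ obey a linear equation $\dot X=F_uX$.
\end{enumerate}
In that case there is a neighbourhood of the diagonal on which $V=|\eps_\xi(z)|_P^2$ satisfies $\dot V\le-|P\eps_\xi(z)|_M^2$, for all motions and all gains.
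Otherwise, every neighbourhood of the diagonal contains a stable false lock of some periodic motion.
\end{theorem}

\begin{proof}
Suppose that a neighbourhood $\cN$ contains no stable false lock.
Using an auxiliary metric, shrink it to the form $\mathrm{dist}(z,\xi)<\delta(\xi)$, with $\delta$ continuous and so small that the slices are balls, $C$ is injective, and $r\ne0$ for $z\ne\xi$.
For each periodic motion, Theorem \ref{thm:criterion} applies to the punctured tube $0<\mathrm{dist}(z,\xi(t))<\delta(\xi(t))$.

\emph{Connection and output.}
By Proposition \ref{prop:conc}, $\eps(t,\cdot)$ extends to $\xi=\xi(t)$.
By \eqref{eq:consistent}, it is a positive multiple of $\zeta=\xi-z+O(|\xi-z|^2)$.
Approaching $\xi$ from opposite sides shows that $\eps(t,\xi)=0$.
A nonzero parallel section vanishes nowhere, and $\lambda>0$ nearby, so $\lambda(t,\xi)>0$.
Every point lies on a periodic motion, so Proposition \ref{prop:conc} gives (a).

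By uniqueness, $\eps(t,z)=c(t)\eps_{\xi(t)}(z)$ with $c$ positive, smooth and periodic.
Dividing by $c$ changes $\mu$ by a function of time with zero mean, so we may take $c=1$.
Then \eqref{eq:eps} gives (b) on any convex chart domain $U$ that satisfies \eqref{eq:PL} and has $U\times U\subset\cN$.

\emph{Dynamics.}
Write $g=\td\varphi(f)$.
From \eqref{eq:eps},
\begin{equation}\label{eq:drift}
\partial_t\eps+[f,\eps]=(g(\xi)-g(z))\eps+e^{\varphi(\xi)-\varphi(z)}\big(f(\xi)-f(z)-\tD f(z)(\xi-z)\big).
\end{equation}
By recurrence and \eqref{eq:three}, the last bracket is parallel to $\xi-z$ for all $z,\xi\in U$ and all $u$.
Letting $z\to\xi$ shows that $\tD^2f(v,v)$ is parallel to $v$.
Hence $\partial_i\partial_jf^l=p_i\delta_j^l+p_j\delta_i^l$ for some functions $p_i$.
Symmetry of the third derivatives gives $\partial_kp_k=0$ and $2\partial_kp_i=\partial_ip_k$ for $i\ne k$.
So $p$ is constant, and
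\begin{equation}\label{eq:projective}
f(z)=a+Ez+(p^\top z)z
\end{equation}
for a vector $a$ and a matrix $E$.
Equation \eqref{eq:drift} now gives $\mu=\psi(\xi)-\psi(z)$, where $\psi(z)=g(z)+p^\top z$.
In particular $\mu\to0$ uniformly as $z$ approaches a periodic motion.

Suppose that $\psi(z)<\psi(\xi)$ for some $z,\xi\in U$ and some $u$.
Take a periodic motion through $(\xi,u)$.
Consider a curve that follows it very closely, apart from a fast trip to $z$, a stay there while $\mu>0$, and a fast return.
This curve has $\oint\mu\,\td t>0$, a contradiction.
So $\psi$ is constant on $U$, and
\[
\dot X=e^{\varphi}\big(\psi-p^\top\xi,\ a+(E+\psi I)\xi\big)
\]
is linear in $X$.
This proves (c).

\emph{Converse.}
Assume (a)--(c).
By uniqueness, the local fields \eqref{eq:eps} define one field $\eps_\xi(z)$ near the diagonal.
Writing out $\dot X=F_uX$ gives \eqref{eq:projective} with $\psi$ constant, so $\mu=0$ in \eqref{eq:three}.
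By (b) and \eqref{eq:consistent}, $r=\kappa C\eps$ with $\kappa\to1$ at the diagonal, and also $\lambda\to1$.
Thus $\kappa\lambda\ge\frac12$ near the diagonal.
Lemma \ref{lem:V} gives the stated inequality there, which excludes false locks.
\end{proof}

In the lock-free case the uncorrected error satisfies $\nabla_t\eps=A\eps$ exactly, as it does for group affine systems \cite{barrau}.
Moreover, $V$ decays at least as fast as $e^{-ct}$ while the solution stays in the neighbourhood and $M\ge c\Sigma$.
Condition (a) involves neither the sensors nor the dynamics, so it yields obstructions that no output linearisation can remove.

\begin{corollary}\label{cor:invariant}
Suppose that a full-rank filter uses a connection that is invariant under a transitive group and is not projectively linear.
Then every periodic motion, of any system, has stable false locks arbitrarily near it.
This applies to
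\begin{enumerate}
\item the Levi-Civita connection of any homogeneous metric of non-constant sectional curvature;
\item every Cartan connection on $\SO(3)$ with $\nu\ne\frac12$, including that of the unmodified EqF;
\item every Cartan connection on $\SE(3)$ or on the extended pose group $\SE_2(3)$.
\end{enumerate}
\end{corollary}

\begin{proof}
If some motion had a tube free of stable false locks, the first part of the preceding proof would give a field $\eps_\xi$ at one point.
Invariance would give one at every point, contradicting Proposition \ref{prop:conc}.

Case 1 is Beltrami's theorem.
For the others, \eqref{eq:PL} and \eqref{eq:ricci}, applied to the fields $e^{-\varphi}w$, show that $\Tor(v,x)$ and $\Rm(v,x)w$ lie in the span of $v$ and $x$.
For independent infinitesimal rotations $U,V$, the bracket $[U,V]$ is outside their span, so \eqref{eq:cartan} forces $\nu=\frac12$.
In case 3, take a translation $W$ that is not along the axis of $[U,V]$.
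Then $\Rm(U,V)W$ is a nonzero translation, again outside the span.
\end{proof}

\begin{corollary}\label{cor:topology}
Let $\cM$ be closed with finite fundamental group.
If some recurrent system on $\cM$ has a lock-free full-rank filter, then the universal cover of $\cM$ is diffeomorphic to $\Sph^m$.
In particular, no such filter exists on $\SO(n)$ for $n\ge4$, on $\mathbb{CP}^n$ for $n\ge2$, on $\Sph^2\times\Sph^2$, or on $\SO(3)\times\Sph^2$.
\end{corollary}

\begin{proof}
The flat connection $\tilde\nabla$ of Proposition \ref{prop:conc} has a global parallel trivialisation on the universal cover.
The map $X$ from that proof is then globally defined, and $X/|X|$ is a local diffeomorphism into $\Sph^m$.
The cover is compact, so this map is a covering.
Since $m\ge2$, it is a diffeomorphism.
\end{proof}

\section{Almost Global Convergence for Attitude}
\label{sec:attitude}

On $\SO(3)$ the one remaining Cartan connection gives a global result, and full rank is no longer needed.
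Consider $\dot R=R\Omega^\times$ with finitely many outputs $y_i=R^\top d_i(t)$, where the $d_i$ are known.
Put
\[
e_i=\hat Ry_i,\qquad r_i=e_i-d_i,\qquad C_i=(d_i+\alpha r_i)^\times,\qquad W=\textstyle\sum_in_iC_i^\top C_i .
\]
Here $\alpha=0$ gives the EqF, $\alpha=\frac12$ gives the EqF$^\star$, and the output gain of sensor $i$ is $n_i(t)^{-1}I$.
In the right-invariant frame, the filter with Cartan connection $\nu$ is
\begin{equation}\label{eq:att}
\dot{\hat R}=\hat R\Omega^\times+\Delta^\times\hat R,\qquad
\Delta=\Sigma\textstyle\sum_in_iC_i^\top r_i,\qquad
\dot\Sigma=(1-\nu)[\Delta^\times,\Sigma]+M-\Sigma W\Sigma .
\end{equation}
Call the data \emph{regular} if the following hold.
The signals $\Omega,d_i,n_i$ are continuous, the $d_i$ are bounded, and $M(t,\hat R)$ is $C^1$.
The $n_i$ and the eigenvalues of $M$ lie between two positive constants.
For some $T,c>0$, all $t\ge0$ and all $v\in\R^3$,
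\begin{equation}\label{eq:PE}
\int_t^{t+T}\sum_i|d_i(s)\times v|^2\,\td s\ge c|v|^2 .
\end{equation}
This last condition is uniform observability of the linearised system.

\begin{theorem}\label{thm:attitude}
Let $\alpha=\nu=\frac12$ and let the data be regular.
Then every solution of \eqref{eq:att} exists for all $t\ge0$, and $\hat RR^\top\to I$ exponentially for almost every pair $(\hat R(0),\Sigma(0))$.

For every other $(\alpha,\nu)\in\{0,\frac12\}\times\R$, there are regular data for which convergence fails on a non-empty open set of initial conditions.
These data have one direction, constant $\Omega$ and $n_1$, and $M=\hat RM_0\hat R^\top$ with $M_0$ constant.
\end{theorem}

The second statement is proved in Appendix \ref{sec:counter}.
The proof of the first uses the linear quaternion form of a direction measurement \cite{choukroun,global} and a volume argument in the spirit of Rantzer \cite{rantzer}.

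\begin{proof}
The letters $c,K$ denote positive constants that depend only on the data and may change from line to line.
We have $\dot P=\frac12[\Delta^\times,P]+W-PMP$.
Hence $\frac{\td}{\td t}\tr P\le K-c(\tr P)^2$ and $\frac{\td}{\td t}\tr\Sigma\le K$.
Solutions therefore exist for all $t\ge0$, and $\tr P\le K$ for $t\ge1$, whatever the initial condition.

\emph{Step 1: an exact identity.}
Let $q=(q_0,q_v)$ be a unit quaternion of $R\hat R^\top$, and identify vectors with pure quaternions.
Then $\dot q=-\frac12q\Delta$ and $qe_i=d_iq$.
For a fixed quaternion $x$, put $\chi=xq$, $a=2\chi_v$ and $H_t(x)=a^\top Pa$.
Since $\dot a=-\chi_0\Delta+\frac12\Delta\times a$, the rotation terms cancel, and
\begin{equation}\label{eq:H}
\dot H=\sum_in_i|C_ia-\chi_0r_i|^2-\chi_0^2w-|Pa|_M^2,\qquad w:=\sum_in_i|r_i|^2 .
\end{equation}
The quaternion $d_i\chi-\chi e_i=(d_ix-xd_i)q$ has vector part $C_ia-\chi_0r_i$ and real part $\chi_v^\top r_i$.
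Therefore
\begin{equation}\label{eq:norm}
|C_ia-\chi_0r_i|^2+(\chi_v^\top r_i)^2=4|d_i\times x_v|^2 .
\end{equation}
Take $x=1$, and write $\eps=2q_v$ and $V=H_t(1)$.
We obtain $r_i\perp\eps$ and $\dot V\le-|P\eps|_M^2\le-cV^2/|\eps|^2$.
As $|\eps|\le2$, it follows that $V\le K/t$.
Also $|r_i|\le|d_i||\eps|$, so $w\le K|\eps|^2$.

\emph{Step 2: a small residual implies convergence.}
For $t\ge1$, equations \eqref{eq:H} and \eqref{eq:norm} give
$\dot H\ge4\sum_in_i|d_i\times x_v|^2-w|x|^2-KH$.
Put $J(t)=\int_{t-T}^tw$.
Integrating and using \eqref{eq:PE}, there is $c_0>0$ such that
\[
H_t(x)\ge c_0|x_v|^2-J(t)|x|^2\qquad(t\ge T+1).
\]
For $x=q_v(t)$ one has $xq=q_0q-1$ at time $t$, so $H_t(x)=q_0^2V$.
Consequently, for a fixed constant $K_1$,
\begin{equation}\label{eq:trap}
J(t)\le c_0/2\quad\Longrightarrow\quad|\eps|^2\le8V/c_0\ \text{ and }\ w\le K_1V .
\end{equation}
Choose $t_1\ge T+1$, independent of the solution, with $K_1TV<c_0/4$ for $t\ge t_1$.
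Suppose that $J(s)\le c_0/4$ at some $s\ge t_1$.
At a first later time $t$ with $J(t)=c_0/2$, we would have
$J(t)\le J(s)+\int_{\max(s,t-T)}^tw<c_0/2$.
So the conclusion of \eqref{eq:trap} holds for all $t\ge s$.
Then $\dot V\le-cV$, and $\eps\to0$ exponentially.

\emph{Step 3: the remaining solutions form a null set.}
Consider the flow of $(Q,P)$, where $Q=\hat RR^\top$ satisfies $\dot Q=\Delta^\times Q$.
We compute its divergence for the product of Haar and Lebesgue measure.
Here $\Delta=\Sigma g$ with $g=\sum_in_i\,e_i\times d_i$ and $e_i=Qd_i$.
The variation $\delta e_i=v\times e_i$ shows that the $Q$ equation contributes
\[
\sum_in_i\big(d_i^\top\Sigma e_i-(d_i^\top e_i)\tr\Sigma\big)=-\tr(\Sigma W)+\Theta,\qquad
\Theta:=\tfrac14\sum_in_i\tr\big(r_i^\times\Sigma\,(r_i^\times)^\top\big).
\]
The equality follows on writing $e_i$ and $d_i$ as $\frac12(e_i+d_i)\pm\frac12r_i$.

In the $P$ equation, the term $-PMP$ contributes $-4\tr(MP)$.
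The map $\delta P\mapsto[\Delta^\times,\delta P]$ has trace zero.
The remaining contribution is half the trace of the composition of $\delta P\mapsto-\Sigma\,\delta P\,\Delta$ with $v\mapsto[v^\times,P]$.
Composing in the other order gives $\Sigma g^\times-\Delta^\times$, which also has trace zero.
Finally, $\frac{\td}{\td t}\log\det P=\tr(\Sigma W)-\tr(MP)$.
For the measure $\mathfrak v$ with density $\det P$, the divergence is therefore $\Theta-5\tr(MP)$.

Since $\Sigma\ge\eps\eps^\top/V$ and $r_i\perp\eps$,
\[
\Theta\ge\frac{w|\eps|^2}{4V}\ge c\,t\,w^2 .
\]
Let $S$ be the set of states at time $1$ of those solutions with $J(s)>c_0/4$ for all $s\ge t_1$.
On these solutions $\int_{s-T}^sw^2\ge c_0^2/(16T)$ for $s\ge t_1$.
The divergence integrated over $[1,t]$ is then at least $ct^2-Kt$.
By Liouville's formula, the image of $S$ at time $t$ has measure at least $\mathfrak v(S)e^{ct^2-Kt}$.
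This image lies in $\SO(3)\times\{\tr P\le K\}$, which has finite measure.
Hence $\mathfrak v(S)=0$.
The flow from time $0$ to time $1$ is a diffeomorphism onto its image, so the corresponding initial conditions form a null set.
\end{proof}

\section{Example Revisited: Single Bearing Estimation}
\label{sec:revisited}

For the system of \S\ref{sec:example}, the EqF uses the Levi-Civita connection of $\Sph^2$.
Let $\theta$ be the angle between $z$ and $\xi$.

\begin{proposition}
Fix a periodic motion and $\theta_0\in(0,\pi]$.
The standard EqF has a stable false lock in the region $0<\theta<\theta_0$.
The EqF$^\star$ has no false lock in this region if $\theta_0\le\arccos(1/3)$, and has a stable one otherwise.
\end{proposition}

\begin{proof}
Both matrices in \eqref{eq:sphereC} are injective on the region, so Theorem \ref{thm:criterion} applies.
For the EqF, $r$ is not in the range of $C$, and (iii) fails.

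For the EqF$^\star$, take $\eps=\xi-z\cos\theta$.
Direct computation gives $C^\star\eps=\frac12(1+\cos\theta)r$ and $\nabla_v\eps=-v\cos\theta$.
The flow is a rotation of both $\xi$ and $z$, so $\mu=0$.
Thus \eqref{eq:three} holds with
\[
\kappa\lambda=\frac{2\cos\theta}{1+\cos\theta}.
\]
This product is the same for every solution of \eqref{eq:three}, because $\nabla_v\zeta=-\kappa\lambda v$ modulo $\zeta$.
It is at least $\frac12$ exactly when $\cos\theta\ge\frac13$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

This paper answers the question of which geometry an equivariant filter should use, when the requirement is freedom from false lock for every tuning.
The main results are
\begin{itemize}
\item an exact criterion for false lock along a periodic motion, in dimension at least two, on regions where the output matrix is injective;
\item a classification of lock-free full-rank filters for recurrent systems, with obstructions from torsion, curvature and topology;
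\item almost global convergence of the torsion-free EqF$^\star$ for attitude with regular data, and its failure for the other Cartan connections and for the standard output matrix.
\end{itemize}
The classification does not cover outputs of deficient rank, where observability comes from the dynamics.
It also makes no claim about statistical accuracy for a fixed, correct tuning.

\appendix
\section{False Locks with Constant Covariances}
\label{sec:counter}

We prove the second part of Theorem \ref{thm:attitude}.
Take one direction $d(t)=R(t)\eb_3$, a constant weight $n$, and a constant $\Omega$ not parallel to $\eb_3$.
Then $d$ rotates uniformly about an axis not parallel to it, so \eqref{eq:PE} holds.
In the variables $Q_b=\hat R^\top R$, $\Delta_b=\hat R^\top\Delta$ and $\Sigma_b=\hat R^\top\Sigma\hat R$, the filter is autonomous:
\begin{align*}
\dot Q_b&=(Q_b\Omega-\Omega-\Delta_b)^\times Q_b,\qquad \Delta_b=n\Sigma_bC_b^\top r_b,\\
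\dot\Sigma_b&=-[(\Omega+\nu\Delta_b)^\times,\Sigma_b]+M_0-n\Sigma_bC_b^\top C_b\Sigma_b,
\end{align*}
where $r_b=\eb_3-Q_b\eb_3$ and $C_b=(\eb_3-(1-\alpha)r_b)^\times$.
It suffices to find an equilibrium with $Q_b\ne I$ and Hurwitz Jacobian.
We use two small parameters, $s$ and $\delta$.

\emph{Rescaling.}
Identify $\eb_3^\perp$ with $\R^2$.
In this appendix let $Jx=\eb_3\times x$ and $S(a,x)=a\eb_3+sJx$.
For $b\ne0$ and $M_1>0$, put
\begin{gather*}
\Omega=S(\sigma,b),\qquad n=s^{-2},\qquad M_0=S\,\mathrm{diag}(\delta^2,M_1)S^\top,\\
Q_b=\exp(s(Jp)^\times)\exp(\theta\eb_3^\times),\qquad
\Sigma_b=S\begin{pmatrix}\delta\rho&\delta\rho g^\top\\ \delta\rho g&Z+\delta\rho gg^\top\end{pmatrix}S^\top .
\end{gather*}
The following expansions hold:
\begin{gather*}
S(a,x)\times S(a',x')=S(O(s^2),\,aJx'-a'Jx),\qquad r_b=-sp+O(s^2),\\
C_bS(a,x)=-s\big(x+(1-\alpha)aJp\big)+O(s^2),\qquad
Q_b\Omega=S(\sigma,e^{\theta J}b-\sigma Jp)+O(s^2),\\
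\dot Q_bQ_b^\top=\big(S(\dot\theta,\dot p-\dot\theta Jp)+O(s^2)\big)^\times .
\end{gather*}
Hence the equations for $(\theta,\rho,p,g,Z)$ extend smoothly to $s=0$.
With $G=Z+\sigma J$ and $l=g+(1-\alpha)Jp$, the limit equations are
\begin{align*}
\dot\theta&=-\delta\rho\,l^\top p, & \dot\rho&=\delta(1-\rho^2|l|^2),\\
\dot Z&=M_1-\sigma[J,Z]-Z^2+O(\delta), & \dot p&=(e^{\theta J}-I)b-Gp+O(\delta),\\
\dot g&=J(b+\nu Zp)-Gg-(1-\alpha)ZJp+O(\delta).
\end{align*}

\emph{Fast variables.}
Choose $\sigma\in\{0,1\}$, $\Lambda>1$, $Z_*=\mathrm{diag}(1,\Lambda)$ and $M_1=Z_*^2+\sigma[J,Z_*]$.
This matrix is positive definite, since $\Lambda^2>(\Lambda-1)^2$.
At $\delta=0$ and fixed $\theta$, the variables $(Z,p,g)$ have an equilibrium with $Z=Z_*$.
Its Jacobian is block triangular, with blocks $X\mapsto-GX-XG^\top$, $-G$ and $-G$.
These are Hurwitz because $G+G^\top=2Z_*>0$.

At this equilibrium, $Gl=J(b+\nu Z_*p+(1-\alpha)\sigma Jp)$.
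Put $\nu'=\nu-\frac12$ and $\alpha'=\frac12-\alpha$.
Write $p=|p|e_\psi$, where $e_\psi=(\cos\psi,\sin\psi)$.
For $0<\theta<2\pi$, the identity $J(e^{\theta J}+I)=\cot(\theta/2)(e^{\theta J}-I)$ gives
\[
l=\tfrac12\cot(\theta/2)\,p+Dp,\qquad D=G^{-1}J(\nu'Z_*+\alpha'\sigma J).
\]
Thus $l^\top p=|p|^2\big(\frac12\cot(\theta/2)+F(\psi)\big)$, where $F(\psi)=e_\psi^\top De_\psi$ is
\[
F(\psi)=\frac{\nu'\big(\sigma\cos^2\psi+(1-\Lambda^2)\cos\psi\sin\psi+\sigma\Lambda\sin^2\psi\big)-\alpha'\sigma(\Lambda\cos^2\psi+\sin^2\psi)}{\Lambda+\sigma^2}.
\]

\emph{Slow variables.}
Given $\psi$, choose $\theta\in(0,2\pi)$ with $\cot(\theta/2)=-2F(\psi)$, and then choose $b$ so that $p=e_\psi$.
Then $l^\top p=0$.
For fixed $b$, the argument of $Gp$ is $\theta/2$ plus a constant, so $\td\psi/\td\theta=|Ge_\psi|^2/(2\det G)$.
The derivative of $l^\top p$ in $\theta$ is therefore positive exactly when
\begin{equation}\label{eq:slow}
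2F'(\psi)\frac{|Ge_\psi|^2}{\det G}>1+4F(\psi)^2 .
\end{equation}
This inequality can be satisfied for large $\Lambda$ whenever $(\nu',\alpha')\ne(0,0)$.
\begin{itemize}
\item If $\nu'>0$, take $\sigma=0$ and $\psi=\pi/2$. It reads $2\nu'(\Lambda^2-1)>1$.
\item If $\nu'=0$ and $\alpha'=\frac12$, take $\sigma=1$ and $\psi=\pi/4$. It reads $(\Lambda-1)/2>5/4$.
\item If $a:=-2\nu'>0$, take $\psi=\arctan(k/\Lambda)$. As $\Lambda\to\infty$ it becomes
\[
a\big(1+(\sigma+k)^2\big)>1+(ak-2\alpha'\sigma)^2 .
\]
For $a>1$ take $\sigma=k=0$. For $a<1$ take $\sigma=0$ and $k$ large. For $a=1$ take $\sigma=1$ and $k=2\alpha'$.
\end{itemize}
If $l=0$, then $e_\psi$ is an eigenvector of $D$.
By \eqref{eq:slow}, $D$ is not scalar, so a small change of $\psi$ ensures $l\ne0$.
The reduced system in $(\theta,\rho)$ then has an equilibrium with $\rho=1/|l|$.
Its Jacobian is triangular with negative diagonal entries.

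The fast and reduced Jacobians are both Hurwitz.
By the implicit function theorem and the two-time-scale eigenvalue theorem \cite[Ch.~2]{kko}, the system with $s=0$ and small $\delta>0$ has a nearby equilibrium with Hurwitz Jacobian.
Fix such a $\delta$.
This equilibrium persists for small $s>0$, and it has $Q_b\ne I$. \qed

\begin{thebibliography}{99}
\bibitem{beg} T.~N. Bailey, M.~G. Eastwood and A.~R. Gover. Thomas's structure bundle for conformal, projective and related structures. \emph{Rocky Mountain J. Math.}, 24, 1994.
\bibitem{barrau} A.~Barrau and S.~Bonnabel. The invariant extended Kalman filter as a stable observer. \emph{IEEE Trans. Automat. Control}, 62(4), 2017.
\bibitem{choukroun} D.~Choukroun, I.~Y. Bar-Itzhack and Y.~Oshman. Novel quaternion Kalman filter. \emph{IEEE Trans. Aerosp. Electron. Syst.}, 42(1), 2006.
\bibitem{ge22} Y.~Ge, P.~van Goor and R.~Mahony. Equivariant filter design for discrete-time systems. arXiv:2209.04965, 2022.
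\bibitem{ge25} Y.~Ge, P.~van Goor and R.~Mahony. The geometry of extended Kalman filters on manifolds with affine connection. arXiv:2506.05728, 2025.
\bibitem{kko} P.~Kokotovi\'c, H.~K. Khalil and J.~O'Reilly. \emph{Singular Perturbation Methods in Control: Analysis and Design}. SIAM, 1999.
\bibitem{krener} A.~J. Krener. The convergence of the extended Kalman filter. arXiv:math/0212255, 2002.
\bibitem{liu} C.~Liu and Y.~Shen. Global observer design for a class of linear observed systems on groups. arXiv:2507.18493, 2025.
\bibitem{mahony} R.~Mahony, T.~Hamel and J.-M. Pflimlin. Nonlinear complementary filters on the special orthogonal group. \emph{IEEE Trans. Automat. Control}, 53(5), 2008.
\bibitem{arcar} R.~Mahony, P.~van Goor and T.~Hamel. Observer design for nonlinear systems with equivariance. arXiv:2108.09387, 2021.
\bibitem{matveev} V.~S. Matveev. Geometric explanation of the Beltrami theorem. \emph{Int. J. Geom. Methods Mod. Phys.}, 3, 2006.
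\bibitem{nomizu} K.~Nomizu. Invariant affine connections on homogeneous spaces. \emph{Amer. J. Math.}, 76, 1954.
\bibitem{rantzer} A.~Rantzer. A dual to Lyapunov's stability theorem. \emph{Systems Control Lett.}, 42(3), 2001.
\bibitem{saccon} A.~Saccon, J.~Trumpf, R.~Mahony and A.~P. Aguiar. Second-order-optimal minimum-energy filters on Lie groups. \emph{IEEE Trans. Automat. Control}, 61(10), 2016.
\bibitem{safonov} M.~G. Safonov and M.~Athans. Robustness and computational aspects of nonlinear stochastic estimators and regulators. \emph{IEEE Trans. Automat. Control}, 23(4), 1978.
\bibitem{praly} R.~G. Sanfelice and L.~Praly. Convergence of nonlinear observers on $\R^n$ with a Riemannian metric (Part III). arXiv:2102.08340, 2021.
\bibitem{song} T.~L. Song and J.~L. Speyer. A stochastic analysis of a modified gain extended Kalman filter with applications to estimation with bearings only measurements. \emph{IEEE Trans. Automat. Control}, 30(10), 1985.
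\bibitem{eqf} P.~van Goor, T.~Hamel and R.~Mahony. Equivariant filter (EqF). \emph{IEEE Trans. Automat. Control}, 68(6), 2023. arXiv:2010.14666.
\bibitem{global} P.~van Goor and R.~Mahony. Global minimum energy state estimation for embedded nonlinear systems with symmetry. arXiv:2409.08623, 2024.
\bibitem{zamani} M.~Zamani, J.~Trumpf and R.~Mahony. Minimum-energy filtering for attitude estimation. \emph{IEEE Trans. Automat. Control}, 58(11), 2013.
\end{thebibliography}

\end{document}
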